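# Robust model averaging and the exact minimax risk of regression with outliers

Claude

*Autonomous unpublished manuscript*

SUMMARY: Robust model averaging is usually justified by two separate properties, optimality on clean data and a bounded influence function. Neither says how accurate an estimator can be when outliers are present. We answer this question for regression on one uniformly distributed covariate. The regression function lies in a given periodic Sobolev ball of integer order, and the error density is known and has finite Fisher information. For every known proportion $\alpha\to0$ of outliers in the covariate and the response, we find the minimax integrated squared error with its exact constant, under both Huber's contamination and adversarial replacement. It is Pinsker's risk with the noise variance increased by a multiple of $\alpha^2$. Under Huber's contamination the multiple is determined by the sharp constant in a Nash inequality. A Mallows-type average of robust nested fits attains this risk when the number of outliers is $o(\sqrt n)$, and a local correction of it does so for every $\alpha\to0$. With order $\sqrt n$ adversarial outliers, averages of asymptotically linear trigonometric fits cannot attain it, even with the infeasible best weights.

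KEY WORDS: Contamination; Mallows-type criterion; Model averaging; Nash inequality; Pinsker constant.

## 1 Introduction

Frequentist model averaging is mainly judged by asymptotic optimality: the selected weights should do as well as the best weights, with leading constant one (Hansen, 2007). For nested models this has a meaning beyond the class of averages. Pinsker (1980) found the exact asymptotic minimax risk over Sobolev balls, and his estimator is a convex combination of nested projections. A well-weighted average is therefore asymptotically minimax among all estimators. See Nussbaum (1985) for regression, Golubev (1991) and Efromovich (1996) for non-normal models, and Peng et al. (2025) for Mallows weights.

With outliers, exact results are classical for a fixed number of parameters. There, variance is traded against contamination bias (Huber, 1964; Hampel et al., 1986; Rieder, 1994). For the integrated squared error of a function estimate, the results known to us determine rates only. They include Chen et al. (2016) for a general theory, Uppal et al. (2020) for Besov densities, Zhao and Wan (2024) for Lipschitz regression, and Li and Neykov (2026) for star-shaped regression classes. Rates cannot decide whether averaging is optimal, because its gain over nested model selection is itself a constant factor.

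Wang et al. (2024) brought the two subjects together. They averaged generalized M-estimators by a Mallows-type criterion, proved optimality for a robust prediction error, and separately bounded the influence function. Their candidate models have fixed number and dimension, and they left the diverging case open. Their aim of an optimal robust average raises two questions. What is the smallest risk attainable with a given proportion of outliers? Does robust averaging attain it?

This article answers both questions for series regression on one uniform covariate, where the number and the dimensions of the models diverge. Let $\beta$ be the smoothness, $Q$ the squared Sobolev radius, $\gamma=2\beta/(2\beta+1)$, and $f$ a known error density with finite Fisher information. Under Huber's contamination with proportion $\alpha\to0$, we show that the minimax risk is asymptotic to

$$
P_\beta\,Q^{1-\gamma}\left\{\frac{1}{n\int f'^2/f}+\kappa\,\frac{\alpha^2}{(\int|f'|)^2}\right\}^{\gamma}.
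$$

Here $P_\beta$ is Pinsker's constant, and $\kappa$ comes from the sharp form of an inequality of Nash (1958). For $\beta=1$, $\kappa=3/2$. Under adversarial replacement, $\alpha$ is doubled and $\kappa$ is replaced by another variational constant. We also show that $\sqrt n$ adversarial outliers is the point at which averaging alone stops being optimal.

The proof uses a difference in geometry. Sampling error is spread over the whole design, whereas outliers cause first-order damage only where they are concentrated. We separate the two parts, average over models on the first, and solve a deterministic recovery problem on the second. Several tools are borrowed. Robust estimation in small bins follows Brown et al. (2008), and limiting one estimate by another is in the spirit of Efron and Morris (1971). Donoho (1994) expressed a minimax constant through optimal recovery, for the supremum norm. The lower bound combines the van Trees inequality (Gill and Levit, 1995) with the standard device of indistinguishable contaminated laws.

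Section 2 gives the model and the candidate estimators. Section 3 gives the weight selection criterion and the correction. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Supplementary Materials at the end.

## 2 Model framework and model averaging estimator

### 2.1 The model

The clean observations are independent and satisfy

$$
y_i=\mu(x_i)+\varepsilon_i,\qquad i=1,\dots,n.
$$

The covariate $x_i$ is uniform on the circle $[0,1)$. The error $\varepsilon_i$ is independent of $x_i$, with distribution function $F$ and absolutely continuous density $f$. We assume that

$$
I=\int f'^2/f<\infty,\qquad\text{and put}\qquad J=\int|f'|\le\sqrt I .
$$

No moment, symmetry or unimodality is required.

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L_2$ norm and inner product. Fix an integer $\beta\ge1$ and a number $Q>0$. Let $\mathcal E(g_1,g_2)=\langle g_1^{(\beta)},g_2^{(\beta)}\rangle$ and $\mathcal E(g)=\mathcal E(g,g)$. The regression function belongs to the periodic Sobolev ball

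$$
\mathcal F=\Big\{\mu:\ \mathcal E(\mu)\le Q,\ \Big|\int\mu\Big|\le1\Big\}.
$$

Let $\alpha=\alpha_n\to0$. We consider two contamination models.

**Model H.** The observed pairs are independent with law $(1-\alpha)\mathbb P_\mu+\alpha H$. Here $\mathbb P_\mu$ is the clean law and $H$ is any law on $[0,1)\times\mathbb R$.

**Model A.** An adversary, who knows $\mu$, sees the clean sample and may randomize, replaces at most $\alpha n$ pairs by arbitrary pairs.

In either model, let $R_n(\widehat\mu)$ be the supremum of $\mathrm E\|\widehat\mu-\mu\|^2$ over $\mu\in\mathcal F$ and over the contamination. The minimax risk is $\mathcal R_n=\inf_{\widehat\mu}R_n(\widehat\mu)$, where estimators may depend on $f,\beta,Q$ and $\alpha$. Put

$$
e=\begin{cases}\alpha/J&\text{in Model H},\\ 2\alpha/J&\text{in Model A},\end{cases}
\qquad v=\frac1n+\alpha^2,\qquad h=v^{1/(2\beta+1)},\qquad r_n=h^{2\beta}=\frac vh .
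$$

### 2.2 The candidate estimators

The $k$th candidate model is the space $\mathcal T_k$ of real trigonometric polynomials of degree at most $k$, with orthogonal projection $\Pi_k$. Fix a tuning constant $\eta\in(0,1/4)$ and set

$$
k_0=\lfloor\eta/h\rfloor,\qquad k_1=\lceil1/(\eta h)\rceil,\qquad N=\lceil1/(\eta^2h)\rceil,\qquad t=\sqrt{N/n}\,\log n .
$$

Let $S$ be the Fejér operator, which multiplies the $j$th Fourier coefficient by $s_j=\{1-|j|/(N+1)\}_+$.

We use two bounded score functions $\psi_1,\psi_2$, each with two bounded continuous derivatives, such that

$$
\mathrm E\psi_l'(\varepsilon)=1\ \ (l=1,2),\qquad \mathrm E\psi_1(\varepsilon)=0,\qquad \sigma^2:=\mathrm E\psi_1^2(\varepsilon)\le\frac{1+\eta}{I},\qquad \|\psi_2\|_\infty\le\frac{1+\eta}{J}.
$$

They exist because $\mathrm E\psi'(\varepsilon)=-\int\psi f'$ for $\psi\in C_c^\infty$. For $\psi_1$, approximate $-f'/f$ in $L_2(f)$, centre and rescale. For $\psi_2$, approximate $-\mathrm{sign}f'$ in $L_1(|f'|)$ by functions bounded by one, and rescale.

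The observed data are first turned into a function $Y\in\mathcal T_N$.

*Step 1.* Fix $q$ with $f(q)>0$, and split the circle into $\lceil v^{-1/4}\rceil$ equal arcs. On each arc, let $\widetilde\mu$ be the empirical $F(q)$-quantile of the responses minus $q$, or zero if the arc is empty.

*Step 2.* Split the circle into $\lceil\sqrt n\rceil$ bins of equal length $\Delta$, and let $B(x)$ be the bin containing $x$. With the sum taken over the observed pairs, define

$$
\Psi_l(x,u)=\frac1{n\Delta}\sum_{x_i\in B(x)}\psi_l(y_i-u)-\mathrm E\psi_l(\varepsilon),\qquad l=1,2 .
$$

Let $Z_l(x)$ be the smallest zero of $\Psi_l(x,\cdot)$ in $[\widetilde\mu(x)-v^{1/9},\,\widetilde\mu(x)+v^{1/9}]$. If there is none, take the right endpoint when $\Psi_l$ is positive and the left endpoint when it is negative.

*Step 3.* With the median taken pointwise, set

$$
Y=S\,\mathrm{median}(SZ_2-2t,\ SZ_1,\ SZ_2+2t).
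$$

Thus the efficient fit is used unless it is far from the fit that is least sensitive to outliers.

Let $\mathcal W$ be the simplex of weight vectors $\boldsymbol w=(w_{k_0},\dots,w_{k_1})^T$, and let $\Pi(\boldsymbol w)=\sum_kw_k\Pi_k$. The candidate estimators and their average are

$$
\widehat\mu_{(k)}=S^{-2}\Pi_kY,\qquad \widehat\mu(\boldsymbol w)=\sum_{k=k_0}^{k_1}w_k\widehat\mu_{(k)}. \tag{1}
$$

## 3 Weight selection criterion and local correction

### 3.1 A Mallows-type criterion

For $U\in\mathcal T_N$, define

$$
C_n(\boldsymbol w;U)=\|U-\Pi(\boldsymbol w)U\|^2+\frac{2\sigma^2}{n}\sum_{k=k_0}^{k_1}w_k\sum_{|j|\le k}s_j^4. \tag{2}
$$

This is the criterion of Hansen (2007), with the model dimension adjusted for smoothing. The robust model averaging estimator $\widehat\mu_{\rm MA}$ is (1) at a minimizer of $C_n(\boldsymbol w;Y)$ over $\mathcal W$.

### 3.2 A correction for concentrated outliers

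Split $Y$ into a concentrated part $Y_2$ and a remainder $Y_1=Y-Y_2$, where

$$
Y_2\in\arg\min\{\mathcal E(Y-g):\ g\in\mathcal T_N,\ \|g\|_1\le\sqrt v\log^2n\}. \tag{3}
$$

Let $\widehat{\boldsymbol w}$ minimize $C_n(\boldsymbol w;Y_1)$ over $\mathcal W$. The share of $Q$ left for the concentrated part is estimated by

$$
\widehat Q=Q+\eta-\mathcal E(Y_1)+\frac{\sigma^2}n\sum_js_j^4(2\pi j)^{2\beta}.
$$

Let $\widehat p(x)$ be the number of observed covariates in $B(x)$ divided by $n\Delta$, and put $\widehat\nu=(S\widehat p-1+\alpha-t)_+$. With $\Gamma=(1+2\eta)/J$, the possible effects of the outliers form the set

$$
\mathcal C=\begin{cases}\{a\in\mathcal T_N:\ |a|\le\Gamma S\widehat\nu\ \text{pointwise}\}&\text{in Model H},\\ \{a\in\mathcal T_N:\ \|a\|_1\le2\Gamma\alpha\}&\text{in Model A}.\end{cases}
$$

Let $\widehat g$ be the centre of the smallest $L_2$ ball containing

$$
\mathcal D=\{Y_2-a:\ a\in\mathcal C,\ \mathcal E(Y_2-a)\le\widehat Q\},
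$$

with $\widehat g=0$ if $\mathcal D$ is empty. The corrected model averaging estimator is

$$
\widehat\mu_{\rm CMA}=S^{-2}\Pi_{k_1}\{\Pi(\widehat{\boldsymbol w})Y_1+\widehat g\}. \tag{4}
$$

Ties are broken by any measurable rule. Both $\widehat\mu_{\rm MA}$ and $\widehat\mu_{\rm CMA}$ are finally projected onto the $L_2$ ball of radius $1+\sqrt Q$, which contains $\mathcal F$.

## 4 Asymptotic properties

The assumptions of Section 2.1 are in force throughout.

### 4.1 The minimax risk

Recall that $\gamma=2\beta/(2\beta+1)$. Pinsker's constant is

$$
P_\beta=(2\beta+1)^{1-\gamma}\left\{\frac{\beta}{\pi(\beta+1)}\right\}^{\gamma}.
$$

Let $G_H$ be the smallest constant in the Nash inequality

$$
\|g\|^2\le G_H\,\|g^{(\beta)}\|^{2(1-\gamma)}\,\|g\|_1^{2\gamma},\qquad g\in C_c^\infty(\mathbb R). \tag{5}
$$

For a set $\mathcal S$ of functions, let $\mathrm{rad}(\mathcal S)$ be the radius of the smallest $L_2$ ball containing it, and let $\mathcal S^{(\beta)}$ be the set of $\beta$th derivatives. Let $G_A$ be the smallest constant such that

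$$
\mathrm{rad}(\mathcal S)^2\le G_A\,\mathrm{rad}(\mathcal S^{(\beta)})^{2(1-\gamma)}\max_{g\in\mathcal S}\|g\|_1^{2\gamma}\qquad\text{for all finite }\mathcal S\subset C_c^\infty(\mathbb R). \tag{6}
$$

Put $\kappa_H=(G_H/P_\beta)^{1/\gamma}$ and $\kappa_A=(G_A/P_\beta)^{1/\gamma}$. These depend only on $\beta$. We write $G$ and $\kappa$ for the constants of the model under consideration.

THEOREM 1: *In Model H and in Model A, for every sequence $\alpha\to0$,*

$$
\mathcal R_n=\{1+o(1)\}\,\mathcal R_n^*,\qquad \mathcal R_n^*=P_\beta\,Q^{1-\gamma}\Big(\frac1{nI}+\kappa e^2\Big)^{\gamma}. \tag{7}
$$

*Moreover,*

$$
\lim_{\eta\to0}\ \limsup_{n\to\infty}\ R_n(\widehat\mu_{\rm CMA})/\mathcal R_n=1. \tag{8}
$$

Proof. See Sections S2–S5.

PROPOSITION 1: *For every integer $\beta\ge1$, $0<\kappa_H\le\kappa_A\le1+1/\beta$. For $\beta=1$, $\kappa_H=3/2<\kappa_A$.*

Proof. See Section S6.

REMARK 1: Suppose $n\alpha^2\to c\in(0,\infty)$. In the location problem under Huber's contamination, an influence function $\psi$ has maximal asymptotic mean squared error $\mathrm E\psi^2+c\|\psi\|_\infty^2$ (Rieder, 1994). The two terms are at least $1/I$ and $c/J^2$. For normal errors these bounds belong to the mean and the median, and no $\psi$ attains both. In (7), $1/I$ and $1/J^2$ occur together. The classical trade-off between efficiency and contamination bias therefore disappears to first order.

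REMARK 2: For $\beta=1$, Proposition 1 shows that Model A is strictly harder than Model H with $\alpha$ doubled, whenever $\liminf n\alpha^2>0$. Sets of two functions in (6) give only $G_H$, so more than two are needed to reach $G_A$.

### 4.2 When averaging is enough

Consider any candidate estimators $\check\mu_{(k)}$, where $k$ ranges over a set of degrees of order at most $1/h$. Call them *asymptotically linear* if there is a bounded $\psi$, with $\mathrm E\psi(\varepsilon)=0$ and $\mathrm E\psi^2(\varepsilon)\ge1/I$, such that

$$
\max_k\Big\|\check\mu_{(k)}-\Pi_k\mu_n-\frac1n\sum_{i=1}^n\psi(\varepsilon_i)D_k(\cdot-x_i)\Big\|^2=o_p(r_n) \tag{9}
$$

on clean data from every sequence $\mu_n$ with $\mathcal E(\mu_n)=O(1)$ and $\|\mu_n\|^2=O(r_n)$. Here $D_k$ is the Dirichlet kernel. This is the usual first-order expansion of a bounded-influence fit. The candidates in (1) satisfy it.

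THEOREM 2: *(a) If $n\alpha^2\to0$, then in both models (8) also holds for $\widehat\mu_{\rm MA}$.*

*(b) In Model A, suppose $n\alpha^2\to c\in(0,\infty)$. There are $c'>0$, functions $\mu_n\in\mathcal F$ and an adversary who changes only responses, such that all asymptotically linear candidates satisfy*

$$
\mathrm P\Big\{\min_{\boldsymbol w}\Big\|\sum_kw_k\check\mu_{(k)}-\mu_n\Big\|^2\ge(1+c')\mathcal R_n\Big\}\to1 .
$$

*The minimum is over all convex weights.*

Proof. See Section S7.

REMARK 3: The weights in (b) may depend on the data and on $\mu_n$. The failure therefore cannot be repaired by a better weight selection criterion.

### 4.3 Examples

Take Model H and $\beta=1$.

<u>Normal errors</u>: For the standard normal density, $I=1$ and $J^2=2/\pi$. Hence

$$
\mathcal R_n\sim\Big(\frac{3Q}{4\pi^2}\Big)^{1/3}\Big(\frac1n+\frac{3\pi}4\alpha^2\Big)^{2/3}.
$$

<u>Cauchy errors</u>: For the $t(1)$ density, $I=1/2$ and $J=2/\pi$. Hence

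$$
\mathcal R_n\sim\Big(\frac{3Q}{4\pi^2}\Big)^{1/3}\Big(\frac2n+\frac{3\pi^2}8\alpha^2\Big)^{2/3}.
$$

## 5 Concluding remarks

In periodic Sobolev regression with a uniform covariate, a vanishing proportion of outliers acts on the minimax risk as an added variance. Robust averaging is asymptotically minimax with $o(\sqrt n)$ outliers. With order $\sqrt n$ adversarial outliers it is not, and the correction in (4) closes the gap.

Several restrictions remain. The estimators use $f,\beta,Q$ and $\alpha$, and we have not determined how much of this knowledge can be dropped without changing the constant. They also use the known design density, which locates the outliers in Model H. We do not give an efficient algorithm for $\widehat g$, or a closed form for $\kappa_A$. Non-uniform and multivariate designs, including the general covariates of Wang et al. (2024), are not covered.

## Supplementary Materials

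### S1 Conventions and standard facts

The letter $C$ denotes constants that may depend on $f,\beta,Q$ and $\eta$. Terms written $o(\cdot)$ refer to fixed $\eta$ and are uniform over $\mu\in\mathcal F$ and the contamination. Since $v\ge1/n$ and $t\sqrt v/r_n\le C\log n/\sqrt{nr_n}$,

$$
nr_n\ge n^{1/(2\beta+1)},\qquad N\le Cn^{1/3},\qquad Nv\le Cr_n,\qquad t\sqrt v\log^3n=o(r_n). \tag{S1}
$$

The operator $S$ is positive and is a contraction on every $L_p$. For $k\le N$, the norm of $\Pi_k$ on $L_1$ is at most $C\log n$. For $g\in\mathcal T_N$, Bernstein's inequality gives $\|g^{(l)}\|_p\le(2\pi N)^l\|g\|_p$ for $p=2,\infty$. Also

$$
\|g\|^2\le(2N+1)\|g\|_1^2,\qquad \mathcal E(g)\le C\|g\|^2/r_n,\qquad g\in\mathcal T_N. \tag{S2}
$$

Let

$$
c_\beta=\frac1\pi\int_0^1(1-\omega^\beta)^2\,d\omega=\frac{2\beta^2}{\pi(\beta+1)(2\beta+1)}.
$$

Direct calculation gives, for $A,V\ge0$,

$$
\inf_{\lambda>0}\{\lambda A+c_\beta V\lambda^{-1/(2\beta)}\}=P_\beta A^{1-\gamma}V^\gamma,\qquad \frac1\pi\int_0^1(1-\omega^{2\beta})\,d\omega=\Big(1+\frac1\beta\Big)c_\beta. \tag{S3}
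$$

For a random function $g$, write $\mathrm{Var}(g)=\mathrm E\|g-\mathrm Eg\|^2$. For a compact set $\mathcal S$ in a Euclidean space, the centre of the smallest enclosing ball is a convex combination of points of $\mathcal S$ on its boundary. Hence $\mathrm{rad}(\mathcal S)^2$ is the largest variance of a finitely valued random element of $\mathcal S$.

We use Talagrand's inequality in the form of Klein and Rio (2005). Let $X_i$ be independent centred random vectors with $\|X_i\|\le b$. Put $T=\|\sum X_i\|$ and $V=\sup_{\|u\|=1}\sum\mathrm E\langle u,X_i\rangle^2+2b\,\mathrm ET$. Then

$$
\mathrm P(|T-\mathrm ET|\ge x)\le2\exp\{-x^2/(2V+3bx)\}. \tag{S4}
$$

### S2 The expansion of $Y$

Represent Model H by a clean sample and independent indicators $\iota_i\sim\mathrm{Bernoulli}(1-\alpha)$ of the retained pairs. In Model A put $\iota_i=1$. In both cases the observed sample is obtained from $\{(x_i,y_i):\iota_i=1\}$ by insertions and deletions. There are no deletions in Model H.

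Let $\nu(x)$ be the number of insertions and deletions in $B(x)$, divided by $n\Delta$. With $\psi_0=1$, let $\zeta_l(x)$ be

$$
\frac1{n\Delta}\sum_{i=1}^n\iota_i1\{x_i\in B(x)\}\psi_l(\varepsilon_i)
$$

minus its expectation, for $l=0,1,2$. Put $\xi=S^2\zeta_1$, with Fourier coefficients $\xi_j$.

LEMMA 1: *With probability $1-O(n^{-2})$,*

$$
Y=S^2\mu+\xi+a+z,\qquad a\in\mathcal C,\qquad \|z\|^2=o(r_n),
$$

*and the following hold.*

*(i) All elements of $\mathcal C$, and in Model H also $\Gamma S\widehat\nu$, have $L_1$ norm at most $e'=(1+2\eta)e+o(\sqrt v)$.*

*(ii) $\|\xi\|_\infty\le t$, $\ \mathcal E(\xi,S^2\mu)=o(1)$, and $\max_{k_0\le k\le k_1}|\langle\xi,(1-\Pi_k)S^2\mu\rangle|=o(r_n)$.*

*(iii) Uniformly over even sequences $(m_j)_{|j|\le N}$ with bounded supremum and total variation,*

$$
\sum_jm_j|\xi_j|^2=\frac{\sigma^2}n\sum_jm_js_j^4+o(r_n).
$$

Proof. Each probabilistic bound below holds with probability $1-O(n^{-2})$, after a union bound where needed.

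*Number of outliers.* In Model A, $\|\nu\|_1\le2\alpha$. In Model H, Bernstein's inequality for sums gives

$$
\|\nu\|_1\le\alpha+C\sqrt{\alpha\log n/n}+C\log n/n=\alpha+o(\sqrt v).
$$

*Linear forms.* For fixed $g\in\mathcal T_N$, let $\bar g$ be its bin average. Then $\langle\zeta_l,g\rangle$ is the centred average of $\iota_i\psi_l(\varepsilon_i)\bar g(x_i)$. We have $\|\bar g\|\le\|g\|$ and $\|\bar g\|_\infty\le\sqrt{2N+1}\|g\|$. So, with probability $1-O(n^{-4})$,

$$
|\langle\zeta_l,g\rangle|\le C\|g\|\sqrt{\log n/n}. \tag{S5}
$$

Apply (S5) to the Fejér kernel centred at $13N$ equally spaced points. The supremum of an element of $\mathcal T_N$ is at most twice its maximum on this grid. Thus $\|S\zeta_l\|_\infty\le t$ for $l=0,1,2$ and large $n$.

Apply (S5) also to $(S^4\mu)^{(2\beta)}$, of norm at most $Cr_n^{-1/2}$, and to $(1-\Pi_k)S^4\mu$, of norm at most $Cr_n^{1/2}$ for $k\ge k_0$. With (S1), this proves (ii).

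*Quadratic forms.* Since $N\Delta\to0$,

$$
\mathrm E\|\Pi_k\zeta_1\|^2=\{1+o(1)\}(2k+1)\sigma^2/n
$$

uniformly in $k\le N$. In (S4) for $T=\|\Pi_k\zeta_1\|$ we have $b\le C\sqrt N/n$ and $V\le C/n$. Hence $\mathrm{Var}(T)\le C/n$ and $|T-\mathrm ET|\le C\sqrt{\log n/n}$. It follows that

$$
\max_{k\le N}\big|\|\Pi_k\zeta_1\|^2-(2k+1)\sigma^2/n\big|=o(r_n). \tag{S6}
$$

Summation by parts gives (iii).

*Step 1.* Each arc contains at least $nv^{1/4}/C$ pairs with $\iota_i=1$. The empirical distribution function of their errors is uniformly within $C\sqrt{\log n/(nv^{1/4})}$ of $F$, by the Dvoretzky–Kiefer–Wolfowitz inequality. The contamination changes the empirical distribution function of the responses by at most $Cv^{1/4}$. The oscillation of $\mu$ on an arc is at most $Cv^{1/8}$, since $\|\mu'\|^2\le Q$. As $f$ is continuous and positive at $q$, we obtain $\|\widetilde\mu-\mu\|_\infty\le Cv^{1/8}$.

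*Step 2.* Let $\tau=Cn^{-1/4}\sqrt{\log n}$, so that $\tau=o(v^{1/9})$. By Bernstein's inequality, $\|\zeta_l\|_\infty\le\tau$, and the same holds with $\psi_l'$ in place of $\psi_l$. Put

$$
\rho(x)=\tau^2+\alpha+\mathrm{osc}_{B(x)}\,\mu .
$$

The last term has $L_2$ norm at most $\Delta\|\mu'\|$, so $\|\rho\|^2=o(r_n)$. For $d=u-\mu(x)$ with $|d|\le1$, Taylor's formula gives

$$
|\Psi_l(x,u)-\zeta_l(x)+d|\le\|\psi_l\|_\infty\nu(x)+Cd^2+C\rho(x).
$$

Take $u=Z_l(x)$. If $u$ is a zero of $\Psi_l$, the right side bounds $|d-\zeta_l|$. If $u$ is the right endpoint and $\Psi_l>0$, it bounds $d-\zeta_l$, which is positive because $d\ge v^{1/9}/2>\tau$. The left endpoint is similar.

Now $d^2\le Cv^{1/9}|d-\zeta_l|+2\tau^2$, so the term $Cd^2$ can be absorbed. With $A_l=S(Z_l-\mu-\zeta_l)$ and $n$ large,

$$
|A_1|\le CS\nu+CS\rho,\qquad |A_2|\le\Gamma S\nu+CS\rho .
$$

*Step 3.* Let $M$ be the median in Step 3. Then $M-S\mu-S\zeta_1$ equals $A_1$ clipped to an interval that contains $A_2$ and lies within $4t$ of it. Therefore

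$$
|M-S\mu-S\zeta_1|\le|A_2|+\min(4t,|A_1|)\le\Gamma S\nu+C\min(t,S\nu)+CS\rho .
$$

By (S1), $\|\min(t,S\nu)\|^2\le t\|\nu\|_1=o(r_n)$.

In Model H, $\widehat p=1-\alpha+\zeta_0+\nu$, and so

$$
\widehat\nu\le S\nu\le\widehat\nu+\min(2t,S\nu).
$$

This proves (i), and allows us to replace the leading term $\Gamma S\nu$ by $\Gamma\widehat\nu$ in Model H. Thus $M-S\mu-S\zeta_1$ is the sum of a function dominated by the leading term and a function of squared norm $o(r_n)$. Applying $S$ to these two functions gives $a$ and $z$. ∎

### S3 The radius of $\mathcal D$

LEMMA 2: *On the event of Lemma 1, if $\mathcal D$ is nonempty and $\widehat Q\le Q+1$, then*

$$
\mathrm{rad}(\mathcal D)^2\le G\,\widehat Q^{1-\gamma}(e')^{2\gamma}+o(r_n).
$$

Proof. Take a finitely valued random element $b$ of $Y_2-\mathcal D\subset\mathcal C$ with $\mathrm{Var}(b)=\mathrm{rad}(\mathcal D)^2$. By (S2), $\|b\|^2\le Cr_n$.

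We cut the circle where $b$ is small. For an arc $U$ of length $h$, put

$$
L_U(b)=\sum_{l=0}^\beta h^{2l}\int_U(b^{(l)})^2 .
$$

Its average over the position of $U$ is at most $Chr_n$. Fix $U$ with $\mathrm EL_U(b)\le Chr_n$. Let $\mathcal A$ be the set of values of $b$ with $L_U(b)\le\sqrt h\,r_n$. Then $\mathrm P(b\notin\mathcal A)\le C\sqrt h$, and hence

$$
\mathrm{Var}(b)\le\mathrm{rad}(\mathcal A)^2+o(r_n).
$$

Choose a smooth $\chi$ with values in $[0,1]$, equal to one outside $U$ and to zero near its midpoint, with $|\chi^{(l)}|\le Ch^{-l}$ for $l\le\beta$. For $b\in\mathcal A$, Leibniz's rule gives

$$
\|\chi b-b\|^2\le\sqrt h\,r_n,\qquad \mathcal E(\chi b-b)\le C\sqrt h .
$$

Unroll the circle at the midpoint of $U$, and regard $\mathcal S=\{\chi b:b\in\mathcal A\}$ as a subset of $C_c^\infty(\mathbb R)$. Since $\mathcal E(Y_2-b)\le\widehat Q$,

$$
\mathrm{rad}(\mathcal A)\le\mathrm{rad}(\mathcal S)+o(r_n^{1/2}),\qquad \mathrm{rad}(\mathcal S^{(\beta)})^2\le\widehat Q+o(1).
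$$

In Model A the lemma now follows from (6).

In Model H, let $g$ be any random element of $\mathcal S$, and let $g^\circ=g-\mathrm Eg$. The standard deviation of $g(x)$ is at most $\Gamma S\widehat\nu(x)$. Minkowski's integral inequality therefore gives $\mathrm E\|g^\circ\|_1^2\le(e')^2$. By (5) and Hölder's inequality,

$$
\mathrm{Var}(g)\le G_H\{\mathrm E\,\mathcal E(g^\circ)\}^{1-\gamma}\{\mathrm E\|g^\circ\|_1^2\}^\gamma\le G_H\{\widehat Q+o(1)\}^{1-\gamma}(e')^{2\gamma}.
$$

Maximizing over the law of $g$ completes the proof. ∎

### S4 Proof of the upper bound in Theorem 1

The loss is bounded, so the complement of the event of Lemma 1 contributes $O(n^{-2})=o(r_n)$. We work on that event. Define

$$
\theta=Y_1-\xi,\qquad g^*=Y_2-a,\qquad\text{so that}\qquad \theta+g^*=S^2\mu+z .
$$

Note that $\|g^*\|_1\le C\sqrt v\log^2n$ and $\|\xi\|^2\le Cr_n$.

*Division of the Sobolev norm.* By (S2), $\mathcal E(Y)\le C$. The optimality condition for (3) says that $\mathcal E(Y_1,g)\le\mathcal E(Y_1,Y_2)$ for every feasible $g$. Also $\mathcal E(Y_1,Y_2)\le\mathcal E(Y)/4$. Hence

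$$
\mathcal E(Y_1,Y_2)\ge0,\qquad |\mathcal E(Y_1,g)|\le\frac{C\|g\|_1}{\sqrt v\log^2n}\quad\text{for all }g\in\mathcal T_N. \tag{S7}
$$

In particular $\mathcal E(Y_1,a)=o(1)$. By (S1),

$$
|\mathcal E(\xi,g^*)|\le\|\xi^{(2\beta)}\|_\infty\|g^*\|_1\le Cr_n^{-1}t\sqrt v\log^2n=o(1).
$$

It follows that

$$
\mathcal E(\theta,g^*)=\mathcal E(Y_1,Y_2)-\mathcal E(Y_1,a)-\mathcal E(\xi,g^*)\ge-o(1).
$$

Since $\mathcal E(z)=o(1)$, we obtain $\mathcal E(\theta)+\mathcal E(g^*)\le Q+o(1)$.

Next, $\mathcal E(\xi,\theta)=\mathcal E(\xi,S^2\mu+z-g^*)=o(1)$. Lemma 1(iii) with $m_j=r_n(2\pi j)^{2\beta}$ then shows that $\widehat Q=Q+\eta-\mathcal E(\theta)+o(1)$. Therefore, for large $n$,

$$
g^*\in\mathcal D,\qquad \mathcal E(\theta)+\widehat Q\le Q+2\eta. \tag{S8}
$$

*The averaged part.* We have $|\langle\xi,(1-\Pi_k)g^*\rangle|\le Ct\sqrt v\log^3n$ and $\|\xi\|\|z\|=o(r_n)$. With Lemma 1(ii),

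$$
\max_{k_0\le k\le k_1}|\langle\xi,(1-\Pi_k)\theta\rangle|=o(r_n). \tag{S9}
$$

Let $K_j=\sum_{k\ge|j|}w_k$ be the multipliers of $\Pi(\boldsymbol w)$, and let $L(\boldsymbol w)=\|\Pi(\boldsymbol w)Y_1-\theta\|^2$. Note that

$$
\Pi(\boldsymbol w)\{1-\Pi(\boldsymbol w)\}=\sum_{k,l}w_kw_l(\Pi_k-\Pi_{\min(k,l)}).
$$

Expanding the squares and using (S9) and Lemma 1(iii), we find, uniformly in $\boldsymbol w$,

$$
\begin{aligned}
C_n(\boldsymbol w;Y_1)&=L(\boldsymbol w)+\|\xi\|^2+o(r_n),\\
L(\boldsymbol w)&=\|\theta-\Pi(\boldsymbol w)\theta\|^2+\frac{\sigma^2}n\sum_jK_j^2s_j^4+o(r_n).
\end{aligned}
$$

The first identity gives $L(\widehat{\boldsymbol w})\le\min L+o(r_n)$.

For $\lambda>0$, choose the weights for which $K_j=1$ when $|j|\le k_0$, and $K_j=(1-\sqrt\lambda\,|2\pi j|^\beta)_+$ when $k_0<|j|\le k_1$. The second identity then gives

$$
L(\boldsymbol w)\le\{\lambda+(2\pi k_1)^{-2\beta}\}\mathcal E(\theta)+\frac{\sigma^2}n\{2k_0+1+c_\beta\lambda^{-1/(2\beta)}\}+o(r_n).
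$$

By (S3), with a constant $C_0$ that does not depend on $\eta$,

$$
L(\widehat{\boldsymbol w})\le P_\beta\,\mathcal E(\theta)^{1-\gamma}(\sigma^2/n)^\gamma+C_0\eta r_n+o(r_n). \tag{S10}
$$

*The corrected part.* Put $u=\widehat g-g^*$. By (S8) and Lemma 2,

$$
\|u\|^2\le P_\beta\,\widehat Q^{1-\gamma}\{\kappa(e')^2\}^\gamma+o(r_n). \tag{S11}
$$

The set $\mathcal D$ is convex and compact, so it contains $\widehat g$. Thus $\|u\|_1\le2e'\le C\sqrt v$.

*The cross term.* Write

$$
\Pi(\widehat{\boldsymbol w})Y_1-\theta=\xi-\sum_k\widehat w_k(1-\Pi_k)Y_1 .
$$

First, $|\langle\xi,u\rangle|\le Ct\sqrt v=o(r_n)$. Second, $\langle(1-\Pi_k)Y_1,u\rangle=\mathcal E(Y_1,T_ku)$, where $T_k$ has multipliers $(2\pi j)^{-2\beta}1\{k<|j|\le N\}$. For $k\ge k_0$ these have total variation at most $Cr_n$. Summation by parts gives $\|T_ku\|_1\le Cr_n\sqrt v\log n$. By (S7), $\mathcal E(Y_1,T_ku)=O(r_n/\log n)$. The cross term is therefore $o(r_n)$.

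*Conclusion.* Add (S10) and (S11), and use Hölder's inequality with (S8). This gives

$$
\|\Pi(\widehat{\boldsymbol w})Y_1+\widehat g-S^2\mu\|^2\le P_\beta(Q+2\eta)^{1-\gamma}\Big\{\frac{\sigma^2}n+\kappa(e')^2\Big\}^\gamma+C_0\eta r_n+o(r_n).
$$

The operator $S^{-2}\Pi_{k_1}$ has norm $(1-\eta)^{-2}+o(1)$, and $\|(1-\Pi_{k_1})\mu\|^2\le Q\eta^2r_n$. Since $\mathcal R_n^*$ is of exact order $r_n$,

$$
\limsup_{\eta\to0}\ \limsup_{n\to\infty}\ R_n(\widehat\mu_{\rm CMA})/\mathcal R_n^*\le1 .\qquad∎
$$

### S5 Proof of the lower bound in Theorem 1

It suffices to consider subsequences on which $n\alpha^2\to c\in[0,\infty]$. Put $\sigma_n^2=1/(nI)$. Fix a small $\eta>0$, and write $(1-\eta)Q=Q_1+Q_2$, where $Q_2/Q_1=\lim\kappa e^2/\sigma_n^2$. Then

$$
P_\beta Q_1^{1-\gamma}\sigma_n^{2\gamma}+GQ_2^{1-\gamma}e^{2\gamma}=\{(1-\eta)^{1-\gamma}+o(1)\}\mathcal R_n^*. \tag{S12}
$$

We use a prior $\mu=\mu_\vartheta+g_n$ with two independent parts. If $c=0$, take $g_n=0$ and no contamination. If $c=\infty$, take $\mu_\vartheta=0$.

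*The spread part.* Let $\varphi_j$, $j\ne0$, be the real trigonometric basis, with $\varphi_j$ of frequency $|j|$. Define $\lambda$ by

$$
\sigma_n^2\lambda^{-1/(2\beta)}\frac1\pi\int_0^1\omega^\beta(1-\omega^\beta)\,d\omega=\lambda Q_1 .
$$

Put $\Lambda_j=\sqrt\lambda\,|2\pi j|^\beta$. For $\eta\le\Lambda_j<1$, let

$$
\vartheta_j=\sigma_n(1/\Lambda_j-1)^{1/2}U_j,\qquad \mu_\vartheta=\sum_j\vartheta_j\varphi_j .
$$

The $U_j$ are independent with a common smooth compactly supported density, of mean zero, variance one and Fisher information at most $1+\eta$. A rescaled smooth truncation of the normal density will do.

The quantity $\mathcal E(\mu_\vartheta)$ is a sum of $O(1/h)$ independent terms of size $O(h)$, and its mean is at most $Q_1+o(1)$. Hence $\mathcal E(\mu_\vartheta)\le Q_1+o_p(1)$.

*The concentrated part.* There are a finitely valued random $g\in C_c^\infty(\mathbb R)$ and a fixed $g_0\in C_c^\infty(\mathbb R)$ such that

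$$
\|g^{(\beta)}\|\le1,\qquad \|g-g_0\|_1\le1-\eta,\qquad \mathrm{Var}(g)\ge(1-\eta)^3G .
$$

To see this, note that (5) and (6) are invariant under changes of amplitude and scale. In Model H, take $g_0=0$ and $g=\pm\phi$ with equal probabilities, where $\phi$ is nearly extremal in (5).

In Model A, take a nearly extremal $\mathcal S$ in (6), normalized so that $\mathrm{rad}(\mathcal S^{(\beta)})=\max_{b\in\mathcal S}\|b\|_1=1-\eta$. The $\beta$th derivatives of $C_c^\infty$ functions are dense in $L_2(\mathbb R)$. So we can choose $g_0$ with $g_0^{(\beta)}$ within $\eta$ of the centre of $\mathcal S^{(\beta)}$. Put $g=g_0-b$, where $b$ is a random element of $\mathcal S$ of maximal variance.

Let $\ell=(e^2/Q_2)^{1/(2\beta+1)}$, which is of order $h$. Put $g_n(x)=(e/\ell)g(x/\ell)$, and define $g_{0n}$ from $g_0$ in the same way. These functions are supported on an arc $U$ of length $O(h)$, and

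$$
\mathcal E(g_n)\le Q_2,\qquad \|g_n-g_{0n}\|_1\le(1-\eta)e,\qquad \mathrm{Var}(g_n)\ge(1-\eta)^3GQ_2^{1-\gamma}e^{2\gamma}. \tag{S13}
$$

Given $g_n$, the variable $\mathcal E(\mu_\vartheta,g_n)$ has mean zero and variance $O(h)$. Thus $\mu\in\mathcal F$ with prior probability tending to one. Moreover $\|\mu\|^2\le Cr_n$ always. We may project any estimator onto this ball, after which events of vanishing probability contribute $o(r_n)$ to the Bayes risk.

*Hiding $g_n$ in Model H.* We use $\int|f(y+s)-f(y)|\,dy\le J|s|$. Write $g_n=\pm\phi_n$, and let the data have density

$$
p_\vartheta(x,y)=Z^{-1}\max_\pm f\{y-\mu_\vartheta(x)\pm\phi_n(x)\}.
$$

The normalizing constant does not depend on $\vartheta$, and $1\le Z\le1+J\|\phi_n\|_1\le1+\alpha$. So $p_\vartheta$ is at least $1-\alpha$ times the clean density for either sign, and is an admissible contaminated density. Its Fisher information for $\vartheta_j$ is at most $I\int\varphi_j^2(1+1_U)=I\{1+O(h)\}$.

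*Hiding $g_n$ in Model A.* The laws $\mathbb P_\mu$ and $\mathbb P_{\mu_\vartheta+g_{0n}}$ are at total variation distance at most $J\|g_n-g_{0n}\|_1/2\le(1-\eta)\alpha$. A maximal coupling of the responses given the covariates turns the clean sample into a sample from the second law. The adversary makes these changes if there are at most $n\alpha$ of them. Since $n\alpha\to\infty$, this happens with probability tending to one. We may therefore assume that the data come from $\mathbb P_{\mu_\vartheta+g_{0n}}$, whose Fisher information for $\vartheta_j$ is $I$.

*The Bayes risk.* In both models $g_n$ is now independent of $\vartheta$ and the data jointly. Hence

$$
\mathrm E\|\widehat\mu-\mu\|^2=\mathrm{Var}(g_n)+\mathrm E\|\widehat\mu-\mathrm Eg_n-\mu_\vartheta\|^2 .
$$

The van Trees inequality says that the Bayes risk for a coordinate is at least the reciprocal of the sum of the sample and prior Fisher informations. Apply it given the other coordinates. For large $n$, the second term above is at least

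$$
(1+\eta)^{-1}\sigma_n^2\sum_{\eta\le\Lambda_j<1}(1-\Lambda_j).
$$

Up to a factor that tends to one as $n\to\infty$ and then $\eta\to0$, this equals

$$
\sigma_n^2\lambda^{-1/(2\beta)}\frac1\pi\int_0^1(1-\omega^\beta)\,d\omega=\lambda Q_1+c_\beta\sigma_n^2\lambda^{-1/(2\beta)}\ge P_\beta Q_1^{1-\gamma}\sigma_n^{2\gamma}.
$$

Together with (S12) and (S13), this gives $\liminf\mathcal R_n/\mathcal R_n^*\ge1$. With Section S4, it proves (7) and (8). ∎

### S6 Proof of Proposition 1

Clearly $G_H>0$. Taking $\mathcal S=\{g,-g\}$ in (6) gives $G_H\le G_A$.

Now normalize $\mathcal S$ so that $\mathrm{rad}(\mathcal S^{(\beta)})\le1$ and $\max\|g\|_1\le1$. For a random element $g$ of $\mathcal S$, the Fourier transform has variance at most one at each frequency. By Plancherel's identity and (S3), for every $\lambda>0$,

$$
\mathrm{Var}(g)\le\lambda\mathrm{Var}(g^{(\beta)})+\frac1{2\pi}\int(1-\lambda\omega^{2\beta})_+\,d\omega\le\lambda+\Big(1+\frac1\beta\Big)c_\beta\lambda^{-1/(2\beta)}.
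$$

Minimizing over $\lambda$ gives $\kappa_A\le1+1/\beta$.

For $\beta=1$, the sharp Nash inequality on the line (Carlen and Loss, 1993) is

$$
\|g\|^6\le\frac{27}{16\pi^2}\|g'\|^2\|g\|_1^4,
$$

with equality for $\phi(x)=(1+\cos x)1\{|x|\le\pi\}/(2\pi)$. Since $P_1^3=3/(4\pi^2)$, we get $\kappa_H=3/2$.

Suppose that $G_A=G_H$. Then every finite $\mathcal S$ in the $L_1$ unit ball would satisfy

$$
\mathrm{rad}(\mathcal S)^2-\mathrm{rad}(\mathcal S^{(1)})^2\le\sup_{s\ge0}(G_Hs^{1/3}-s)=\frac1{2\pi}. \tag{S14}
$$

By mollification this applies to Lipschitz functions of compact support.

Let $\phi_u=\phi(\cdot-u)$ for small $u>0$. Let $g_0$ be $\min(\phi,\phi_u)$ divided by its integral, so that $0\le g_0\le2\min(\phi,\phi_u)$. Every element of

$$
\mathcal S=\{-g_0,\ 2\phi-g_0,\ 2\phi_u-g_0\}
$$

has $L_1$ norm one. Give the three elements probabilities $p$, $(1-p)/2$ and $(1-p)/2$. The variance of the derivative is

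$$
4p(1-p)\|\phi'\|^2+(1-p)^2\|\phi'-\phi_u'\|^2 .
$$

By symmetry and concavity, its maximum over $p$ is $\mathrm{rad}(\mathcal S^{(1)})^2$. The maximum is attained at $p=1/2+O(u^2)$.

Put $W(g)=\|g\|^2-\|g'\|^2$. Since $\phi+\phi''=1\{|x|\le\pi\}/(2\pi)$, integration by parts gives

$$
W(\phi)=\frac1{2\pi},\qquad W(\phi-\phi_u)=\frac{u-\sin u}{2\pi^2}.
$$

With the maximizing $p$, the left side of (S14) is at least

$$
4p(1-p)W(\phi)+(1-p)^2W(\phi-\phi_u)=\frac1{2\pi}+\frac{u^3}{48\pi^2}+O(u^4).
$$

This contradicts (S14) for small $u$. ∎

### S7 Proof of Theorem 2

*(a)* Here $e'=o(\sqrt v)$, so $\|a\|^2=o(r_n)$ by (S2). We may therefore absorb $a$ into $z$. The derivation of (S10) applies with $Y_1=Y$, $g^*=0$ and $\theta=S^2\mu+z$, for which $\mathcal E(\theta)\le Q+o(1)$. The last step of Section S4 completes the proof.

On clean data the proof of Lemma 1 applies with $\iota_i=1$ and $\nu=0$, and gives $a=0$. Removing the bin averaging changes $\Pi_N\zeta_1$ by a term of expected squared norm at most $CN(N\Delta)^2/n=o(r_n)$. So the candidates in (1) satisfy (9) with $\psi=\psi_1$, as claimed in Section 4.2.

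*(b)* Both $\sigma_n^2=1/(nI)$ and $e^2$ are now of exact order $1/n$. Fix a small $\eta>0$. For $0<\Lambda\le1$, define $u(\Lambda)>0$ by

$$
u(\Lambda)^2=e^2+\sigma_n^2(1/\Lambda-1).
$$

Choose $\lambda$ so that

$$
\lambda^{-1/(2\beta)}\frac1\pi\int_0^1\omega^{2\beta}u(\omega^\beta)^2\,d\omega=(1-\eta)\lambda Q .
$$

Then $\lambda$ is of exact order $r_n$, uniformly in small $\eta$. Put $\Lambda_j=\sqrt\lambda\,|2\pi j|^\beta$. Let $\mu_n$ have complex Fourier coefficients $-u(\Lambda_j)$ when $\eta\le\Lambda_j\le1$, and zero otherwise. For large $n$, $\mu_n\in\mathcal F$ and $\|\mu_n\|^2=O(r_n)$.

Let $a(x)=(e/h)\phi(x/h)$, where $\phi\in C_c^\infty$ is even and nonnegative with integral $1-\eta$. Take the support of $\phi$ so small that the Fourier coefficients satisfy $a_j\ge(1-2\eta)e$ whenever $\Lambda_j\le1$. By the coupling in Section S5, the adversary can make the data equal to a clean sample from $\mu_n+a$ with probability tending to one. Condition (9) applies to this sequence.

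The bounds (S5) and (S6) hold for the linear term in (9) by the same proofs, with $\mathrm E\psi^2$ in place of $\sigma^2$. With $K_j=\sum_{k\ge|j|}w_k\in[0,1]$, the loss is therefore at least

$$
(1-2\eta)^2\sum_{\eta\le\Lambda_j\le1}\Big[\{(1-K_j)u(\Lambda_j)+K_je\}^2+K_j^2\sigma_n^2\Big]-o_p(r_n),
$$

uniformly in $\boldsymbol w$. Dropping the index $j$, the summand equals

$$
e^2+\sigma_n^2(1-\Lambda)+\Big[\frac{\sigma_n^2}\Lambda(K-1+\Lambda)^2+2K(1-K)\,e\,\{u(\Lambda)-e\}\Big]. \tag{S15}
$$

The bracket is nonnegative. For $\Lambda\in[1/3,2/3]$ its two terms do not vanish together, so by compactness it is at least a positive constant times $1/n$. The brackets thus sum to at least $c_0r_n$, where $c_0>0$ does not depend on $\eta$ or on the candidates.

For the other terms of (S15), use

$$
e^2+\sigma_n^2(1-\Lambda)=\Lambda^2u(\Lambda)^2+\sigma_n^2(1-\Lambda)^2+e^2(1-\Lambda^2).
$$

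Up to a factor that tends to one as $n\to\infty$ and then $\eta\to0$, their sum is

$$
\lambda Q+c_\beta\lambda^{-1/(2\beta)}\{\sigma_n^2+(1+1/\beta)e^2\}.
$$

By (S3) and Proposition 1, this is at least $\mathcal R_n^*$. Taking $\eta$ small in terms of $c_0$ and applying Theorem 1 completes the proof. ∎

## REFERENCES

Brown, L. D., Cai, T. T., and Zhou, H. H. (2008). Robust nonparametric estimation via wavelet median regression. *Annals of Statistics* **36,** 2055–2084.

Carlen, E. A. and Loss, M. (1993). Sharp constant in Nash's inequality. *International Mathematics Research Notices* **1993,** 213–215.

Chen, M., Gao, C., and Ren, Z. (2016). A general decision theory for Huber's ε-contamination model. *Electronic Journal of Statistics* **10,** 3752–3774.

Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probability Theory and Related Fields* **99,** 145–170.

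Efromovich, S. (1996). On nonparametric regression for iid observations in a general setting. *Annals of Statistics* **24,** 1126–1144.

Efron, B. and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I: the Bayes case. *Journal of the American Statistical Association* **66,** 807–815.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1,** 59–79.

Golubev, G. K. (1991). LAN in problems of nonparametric estimation of functions and lower bounds for quadratic risks. *Theory of Probability and Its Applications* **36,** 152–157.

Hampel, F. R., Ronchetti, E. M., Rousseeuw, P. J., and Stahel, W. A. (1986). *Robust Statistics: The Approach Based on Influence Functions*. Wiley, New York.

Hansen, B. E. (2007). Least squares model averaging. *Econometrica* **75,** 1175–1189.

Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics* **35,** 73–101.

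Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Annals of Probability* **33,** 1060–1077.

Li, Y. and Neykov, M. (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.

Nash, J. (1958). Continuity of solutions of parabolic and elliptic equations. *American Journal of Mathematics* **80,** 931–954.

Nussbaum, M. (1985). Spline smoothing in regression models and asymptotic efficiency in $L_2$. *Annals of Statistics* **13,** 984–997.

Peng, J., Li, Y., and Yang, Y. (2025). On optimality of Mallows model averaging. *Journal of the American Statistical Association* **120**. arXiv:2309.13239.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission* **16,** 120–133.

Rieder, H. (1994). *Robust Asymptotic Statistics*. Springer, New York.

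Uppal, A., Singh, S., and Póczos, B. (2020). Robust density estimation under Besov IPM losses. *Advances in Neural Information Processing Systems* **33**.

Wang, M., You, K., Zhu, L., and Zou, G. (2024). Robust model averaging approach by Mallows-type criterion. *Biometrics* **80**(4).

Zhao, P. and Wan, Z. (2024). Robust nonparametric regression under poisoning attack. *Proceedings of the AAAI Conference on Artificial Intelligence* **38**.
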